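# Time consistency forces regular multivariate changes-in-changes models to be triangular

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear difference-in-differences model restricts the natural trend to a class of maps that contains exactly one map between any two laws. It is *time consistent* if the counterfactual is the same whether or not an intermediate period is used. We study such models for smooth positive densities on a compact convex subset of $\mathbb R^d$. We call a model *regular* if its trends are smooth, vary smoothly with the law, can move every interior outcome in every direction, and give average effects a finite variance bound. We prove that every regular time-consistent model is a Knothe–Rosenblatt model: there are $d$ smooth indices of the outcome such that the model applies univariate changes-in-changes to each index given the preceding ones. No monotonicity, symmetry or ordering of the outcomes is assumed. It follows that no regular time-consistent model treats three or more outcomes symmetrically.

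## 1. Introduction

Difference-in-differences methods learn a natural trend from a control group and apply it to a treated group. In the changes-in-changes (CiC) model of Athey and Imbens (2006), the trend is an increasing function of a scalar outcome. Two facts make this model work. Exactly one increasing map joins any two continuous laws, so the trend is identified. Increasing maps also compose, so the model applies without change to any number of periods.

Torous, Gunsilius and Rigollet (2024) extend CiC to vector outcomes by taking the trend to be the gradient of a convex function. Brenier's theorem preserves the first fact. The second is lost, as those authors observe. With three periods, the direct trend generally differs from the composition of the two intermediate trends. The estimated effect then depends on which waves of the control group are used.

One known construction keeps both facts. The Knothe–Rosenblatt (KR) rearrangement matches the first outcome by quantiles, then the second given the first, and so on. It requires a hierarchy among the outcomes, which optimal transport avoids. This raises the question of whether some other notion of multivariate monotonicity keeps both facts without a hierarchy.

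**Our contribution.** We show that, among regular models on a compact convex outcome set, the answer is no in every dimension. Regularity consists of three conditions: smoothness, freedom to move each interior outcome in each direction, and a finite variance bound for average effects. Optimal transport on a ball and the KR rearrangement on a cube satisfy all three. Theorem 1 states that every regular time-consistent model is the KR model in some global system of coordinates. These coordinates are unique up to triangular changes, so the hierarchy is determined by the model.

The difficulty is that a model is an arbitrary class of maps. It need not be described by a cost, a shape restriction or a differential equation. Our main step turns the variance bound, through time consistency, into a Sobolev-type inequality that can be localized at any point. This inequality forbids trends from rotating the outcomes around a point. We then construct the indices one at a time.

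## 2. The Causal Model with Several Periods

### 2.1 Models for the natural trend

Outcomes lie in a compact convex set $K\subset\mathbb R^d$ with nonempty interior $\Omega$. A function on $K$ is *smooth* if it extends to a $C^\infty$ function on a neighborhood of $K$. A *diffeomorphism of $K$* is a smooth bijection of $K$ with a smooth inverse. Let $\mathcal P$ be the set of laws with a smooth, strictly positive density on $K$, and let $m$ be the uniform law.

The untreated outcome in period $t$ is $h_t(U)$. The production function $h_t$ is invertible and common to both groups. The law of $U$ may differ between groups but is constant over time. Write $\mu_t$ for the control law in period $t$ and $\mu_0^\star$ for the treated law before treatment. The trend $h_1\circ h_0^{-1}$ pushes $\mu_0$ to $\mu_1$, and pushes $\mu_0^\star$ to the counterfactual law $\mu_1^\dagger$.

**Definition 1.** A *model* is a set $\mathcal G$ of diffeomorphisms of $K$, containing the identity, such that for all $\mu,\nu\in\mathcal P$ exactly one $g\in\mathcal G$ satisfies $g_\#\mu=\nu$. We denote this map by $T_{\mu,\nu}$.

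If the trend belongs to $\mathcal G$, the counterfactual is identified as $\mu_1^\dagger=(T_{\mu_0,\mu_1})_\#\mu_0^\star$.

**Definition 2.** A model is *time consistent* if
$$T_{\mu_1,\mu_2}\circ T_{\mu_0,\mu_1}=T_{\mu_0,\mu_2}\qquad\text{for all }\mu_0,\mu_1,\mu_2\in\mathcal P. \tag{1}$$

By uniqueness, (1) holds exactly when $\mathcal G$ is closed under composition. Taking $\mu_2=\mu_0$ shows that $\mathcal G$ is then a group.

Trends generated by production functions always compose. A triple of control laws that violates (1) therefore refutes the assumption that all trends lie in $\mathcal G$. Conversely, under (1) any sequence of control laws is rationalized by $h_t=T_{\mu_0,\mu_t}$.

### 2.2 Existing choices of the trend

A map $H$ is *triangular* if its $k$th component depends only on $x_1,\dots,x_k$. It is *increasing triangular* if also $\partial_kH_k>0$ for each $k$. The KR rearrangement is the unique increasing triangular map between two given densities (Rosenblatt, 1952; Knothe, 1957; Bogachev, Kolesnikov and Medvedev, 2005). It has also been described as a limit of optimal maps for weighted costs (Carlier, Galichon and Santambrogio, 2010) and through bicausal transport (Backhoff et al., 2017). These descriptions take the ordered coordinates as given.

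The closest work in causal inference is De Lara and Ganassali (2025). They compare optimal transport, the KR rearrangement, and matching by the Monge–Kantorovich ranks of Chernozhukov et al. (2017), and determine when these coincide. Rank matching satisfies (1) by passing through a fixed reference law. However, the resulting class of maps lacks the uniqueness in Definition 1, so two control groups that share a trend can be assigned different maps. Abdelgalil and Georgiou (2026) show how badly optimal maps fail to compose: on a closed manifold they generate a dense subgroup of the identity component of the diffeomorphism group.

Our question has a classical analogue for matrices. Triangular matrices with positive diagonal act simply transitively on covariance matrices, a fact that Vinberg (1963) extends to all homogeneous cones. A time-consistent model is likewise a group acting simply transitively on $\mathcal P$. We know of no earlier classification of such groups.

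## 3. Time-Consistent Changes-in-Changes in Higher Dimensions

### 3.1 Regular models

A *smooth curve* in $\mathcal G$ is a family $g_t\in\mathcal G$, indexed by an open interval, such that $(t,x)\mapsto g_t(x)$ is smooth. A *velocity* is a vector field $v=\partial_tg_t|_{t=0}$ arising from a smooth curve with $g_0=\mathrm{id}$. Velocities describe small trends.

**Assumption 1 (smoothness).** For each smooth $f$ with $\int f\,dm=0$, the maps $T_{m,(1+tf)m}$ form a smooth curve on the interval of $t$ where $1+tf>0$ on $K$.

**Assumption 2 (mobility).** For each $x\in\Omega$ and $e\in\mathbb R^d$, some velocity satisfies $v(x)=e$.

Mobility excludes models in which some interior outcome is frozen or confined to a surface.

The last assumption is statistical. Fix $\mu_0=m$ and let $\mu_1$ range over the parametric submodel $g_{t\#}m$. Its score at $t=0$ is $-\operatorname{div}v$. The counterfactual mean $\int g_t\,d\mu_0^\star$ has derivative $\int v\,d\mu_0^\star$.

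**Assumption 3 (finite variance bound).** For each treated law $\mu_0^\star$ with a bounded density on $K$, there is a finite $V$ such that every velocity satisfies
$$\Big|\int v\,d\mu_0^\star\Big|^2\le V\int(\operatorname{div}v)^2\,dm .$$

Thus the Cramér–Rao bounds for the counterfactual mean are bounded over smooth submodels. This is the usual prerequisite for regular root-$n$ estimation of the average effect (van der Vaart, 1991). We impose it only at $\mu_0=\mu_1=m$.

A model is *regular* if it satisfies Assumptions 1–3.

Optimal transport on a ball is an example. Its maps are smooth up to the boundary (Caffarelli, 1996; Urbas, 1997), and the implicit function theorem gives Assumption 1. The curves $\mathrm{id}+t\nabla u$ with $u\in C_c^\infty(\Omega)$ give Assumption 2. Every velocity is a gradient tangent to the boundary, so the Poincaré inequality gives Assumption 3.

### 3.2 Characterization of the time-consistent models

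**Theorem 1.** *Let $\mathcal G$ be a regular time-consistent model on $K$. There is a diffeomorphism $s=(s_1,\dots,s_d):\Omega\to\mathbb R^d$ such that $\mathcal G$ consists exactly of the diffeomorphisms $g$ of $K$ for which $s\circ g\circ s^{-1}$ is increasing triangular. In particular,*
$$T_{\mu,\nu}=s^{-1}\circ\mathrm{KR}(s_\#\mu,s_\#\nu)\circ s\quad\text{on }\Omega,\qquad \mu,\nu\in\mathcal P .$$
*The map $s$ is unique up to composition with a triangular diffeomorphism.*

*Conversely, if $s$ is a diffeomorphism from $K$ onto a closed cube, the diffeomorphisms of $K$ that are increasing triangular in $s$ form a regular time-consistent model.*

The proof is in Appendix A. The theorem says that every such model preserves the ranking of units by one scalar index $s_1$. The counterfactual distribution function of this index is given by the Athey–Imbens formula
$$F_1^\dagger=F_0^\star\circ F_0^{-1}\circ F_1,$$
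where $F_0,F_1,F_0^\star$ are its distribution functions under $\mu_0,\mu_1,\mu_0^\star$. Each later index is matched by conditional quantiles given the earlier ones. The only freedom left to the researcher is the choice of indices.

**Corollary 2.**

1. *Let $P$ be a linear map with $PK=K$ and a non-real eigenvalue. No regular time-consistent model satisfies $P\mathcal GP^{-1}=\mathcal G$. In particular, for $d\ge3$ none is invariant under relabeling of the outcomes, and for $d\ge2$ none on a ball is invariant under rotations.*
2. *On $K=[0,1]^d$, exactly $d!$ regular time-consistent models contain all coordinatewise increasing diffeomorphisms. They are the KR models for the $d!$ orderings of the outcomes.*

The condition in the second part says that the model reduces to coordinatewise CiC when the control outcomes are independent in both periods.

### 3.3 A consequence for estimation

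Plug-in estimation of optimal maps rests on their stability under weak convergence. For regular models with several outcomes, this stability is incompatible with time consistency.

**Proposition 3.** *Let $d\ge2$ and let $\mathcal G$ be regular and time consistent. There are laws $\nu_j\in\mathcal P$, with densities uniformly bounded above and away from zero, that converge weakly to some $\nu\in\mathcal P$ while $T_{m,\nu_j}$ does not converge in probability.*

## 4. Two Stylized Examples

**Dependence on an intermediate period.** This illustration lets the support move so that the maps can be linear. Let $\mu_0$ be uniform on the unit disc, and let the successive trends be
$$A=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad B=\begin{pmatrix}2&0\\0&1\end{pmatrix}.$$
Both are optimal maps. Write $BA=SR$ with $S$ symmetric positive definite. Then $R$ is a clockwise rotation by $\arctan(1/6)$, and the optimal map from $\mu_0$ to $\mu_2$ is $S$. A treated group with initial mean $z\neq0$ receives the counterfactual mean $SRz$ if period 1 is used, and the different value $Sz$ if it is ignored.

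**Symmetry with two outcomes.** The restriction $d\ge3$ in Corollary 2 is needed. On $K=\{|y_1|+|y_2|\le1\}$, take $s_1=y_1+y_2$ and $s_2=y_1-y_2$. By Theorem 1 these indices define a regular time-consistent model. Exchanging the outcomes changes only the sign of $s_2$, which leaves the model unchanged. With full-time and part-time employment as outcomes, these indices match total employment first and its composition second.

## 5. Discussion

Among regular models on a compact convex set, time consistency requires a hierarchy of indices. A study with several periods must either justify such a hierarchy or accept that its counterfactual can depend on the periods used. Replacing the quadratic transport cost by another rule cannot avoid this choice, as long as the resulting model is regular.

The theorem concerns smooth laws and smooth trends, and says nothing about discrete outcomes. We do not know whether Assumption 2 or 3 can be dropped if the conclusion is required only almost everywhere. The indices are constructed in the interior of $K$, and our converse covers only those that extend smoothly to the boundary.

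## Appendix A. Proofs of Stated Results

Unless stated otherwise, $\mathcal G$ is regular and time consistent, and $\mathfrak g$ is its set of velocities. We rescale so that $K$ has volume one. Manifolds are smooth, Hausdorff, second countable and without boundary.

Besides textbook results, we use one theorem on foliations.

**Molino's theorem** (Molino, 1977; 1988, Section 4.5). *Let $\mathcal F$ be a smooth foliation of a connected manifold $M$. Suppose every tangent vector is the value of a complete vector field whose flow preserves $\mathcal F$. Then the closures of the leaves are the fibers of a smooth locally trivial fibration of $M$ over a manifold.*

### A.1 The algebra of velocities

**Lemma 4.**

(a) *The set $\mathfrak g$ is a vector space, and $g_*\mathfrak g=\mathfrak g$ for $g\in\mathcal G$. Every $g\in\mathcal G$ is joined to the identity by a smooth curve, and $\mathcal G$ acts transitively on $\Omega$.*

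(b) *The divergence maps $\mathfrak g$ onto the smooth functions of mean zero, and there is a constant $C$ such that*
$$\|v\|_{L^1}\le C\|\operatorname{div}v\|_{L^2},\qquad v\in\mathfrak g. \tag{2}$$

(c) *The space $\mathfrak g$ is closed under Lie brackets, and its elements are complete on $\Omega$.*

*Proof.* (a) Since $\mathcal G$ is a group, smooth curves can be composed, rescaled in time and conjugated. This gives the first statement. Each $g$ equals $T_{m,g_\#m}$, so Assumption 1 joins it to the identity.

Given $x\in\Omega$, choose curves $g^1,\dots,g^d$ whose velocities form a basis at $x$. The map
$$u\mapsto g^1_{u_1}\circ\dots\circ g^d_{u_d}(x) \tag{3}$$
is a local diffeomorphism at $u=0$. Hence all orbits in the connected set $\Omega$ are open, and there is only one.

(b) The density of $g_{t\#}m$ has derivative $-\operatorname{div}v$ at $t=0$. So divergences have mean zero, and Assumption 1 gives surjectivity. Every bounded function is a linear combination of two bounded probability densities. By Assumption 3, the set $\{v\in\mathfrak g:\|\operatorname{div}v\|_{L^2}\le1\}$ is therefore weakly bounded in $L^1$. The uniform boundedness principle gives (2).

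(c) Let $g_t$ have velocity $v$, and let $w\in\mathfrak g$. The fields $w_t=(w-g_{t*}w)/t$ lie in $\mathfrak g$ and converge to $[v,w]$ in $C^1(K)$. By (b), some $u\in\mathfrak g$ has $\operatorname{div}u=\operatorname{div}[v,w]$. Applying (2) to $w_t-u$ shows that $[v,w]=u$.

Extend $v$ to a compactly supported smooth field on $\mathbb R^d$. We have $g_t(x)=x+tv(x)+O(t^2)$ uniformly on $K$. By convergence of Euler's method, the $j$-fold iterate of $g_{t/j}$ converges to the time-$t$ flow of $v$. The flow thus preserves $K$ for every real $t$, and hence preserves $\Omega$. ∎

### A.2 Trends cannot rotate around a point

The next proof uses the Jacobian equation as in the transport proof of the isoperimetric inequality (Knothe, 1957; Gromov, 1986). Time consistency is what transfers (2) from $m$ to every other law with the same constant.

For a function $b$, put $D_vb=2v\cdot\nabla b+b\operatorname{div}v$.

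**Lemma 5.** *For all $v_1,\dots,v_d\in\mathfrak g$ and all $b\in C_c^\infty(\Omega)$ with $\int b^2=1$,*
$$\Big(\int|b|^{2+2/d}\,|\det(v_1,\dots,v_d)|^{1/d}\Big)^d\le C^d\prod_{i=1}^d\|D_{v_i}b\|_{L^2}. \tag{4}$$

*Proof.* For $0<\varepsilon<1$, let $q=(1-\varepsilon)b^2+\varepsilon$ and $g=T_{qm,m}$. Then $|\det Dg|=q$. For $v\in\mathfrak g$, the field $w=g_*v$ belongs to $\mathfrak g$ and satisfies
$$w\circ g=Dg\,v,\qquad(\operatorname{div}w)\circ g=\operatorname{div}(qv)/q .$$
Applying (2) to $w$ and changing variables gives
$$\int|Dg\,v|\,q\le C\Big(\int\frac{(\operatorname{div}(qv))^2}{q}\Big)^{1/2}\le C\Big(\|D_vb\|_{L^2}^2+\varepsilon\|\operatorname{div}v\|_{L^2}^2\Big)^{1/2}.$$
The second inequality is Cauchy–Schwarz applied to $\operatorname{div}(qv)=(1-\varepsilon)\,b\,D_vb+\varepsilon\operatorname{div}v$.

Hadamard's inequality gives $q\,|\det(v_1,\dots,v_d)|\le\prod_i|Dg\,v_i|$. By Hölder's inequality,
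$$\Big(\int q^{1+1/d}|\det(v_1,\dots,v_d)|^{1/d}\Big)^d\le\prod_{i=1}^d\int|Dg\,v_i|\,q .$$
Combine the two bounds and let $\varepsilon\to0$. ∎

The *isotropy algebra* at $p\in\Omega$ is
$$\mathfrak h_p=\{Dv(p):v\in\mathfrak g,\ v(p)=0\}.$$
By Lemma 4(c), it is a Lie algebra of matrices.

**Lemma 6.** *Each $\mathfrak h_p$ is solvable.*

*Proof.* Suppose not. By Levi's theorem, $\mathfrak h_p$ contains a nonzero semisimple subalgebra, and hence a copy of $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{su}(2)$. In finite-dimensional representations of these algebras, the rotation generator is diagonalizable with purely imaginary eigenvalues. So $\mathfrak h_p$ contains a matrix $A\ne0$ that is skew-symmetric for some inner product.

Take $v_1\in\mathfrak g$ with $v_1(x)=A(x-p)+O(|x-p|^2)$. By Assumption 2, choose $v_2,\dots,v_d\in\mathfrak g$ such that the linear form
$$z\mapsto\det(Az,v_2(p),\dots,v_d(p))$$
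is nonzero. Let $b$ be a smooth bump, radial for the chosen inner product, with $\int b^2=1$. Apply (4) to $b_r(x)=r^{-d/2}b((x-p)/r)$ as $r\to0$.

The left side is asymptotic to $c\,r^{1-d}$ with $c>0$. For $i\ge2$ we have $\|D_{v_i}b_r\|_{L^2}=O(r^{-1})$. Since $Az\cdot\nabla b(z)=0$ and $\operatorname{tr}A=0$, the linear part of $v_1$ contributes nothing to $D_{v_1}b_r$. Hence $\|D_{v_1}b_r\|_{L^2}=O(r)$. The right side is therefore $O(r^{2-d})$, a contradiction. ∎

### A.3 Removing one dimension

A *quotient* is a surjective submersion $\pi:\Omega\to M$ onto a contractible manifold, whose fibers are permuted by $\mathcal G$. The identity of $\Omega$ is a quotient.

Each $g\in\mathcal G$ induces a diffeomorphism $\bar g$ of $M$, and this action is transitive. Each $v\in\mathfrak g$ induces a complete vector field $\bar v$. These fields form a Lie algebra $\bar{\mathfrak g}$ that is invariant under $\mathcal G$ and whose values fill every tangent space. We define the isotropy algebras of $M$ from $\bar{\mathfrak g}$ as above. They are conjugate to one another.

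In this subsection $M$ is a quotient of dimension $n\ge1$. Let $N_k$ be the dimension of the space of Taylor polynomials of order $k$ of the fields in $\bar{\mathfrak g}$ at a point. By transitivity, $N_k$ does not depend on the point.

**Lemma 7.** *For all $k\ge1$, we have $N_k\ge k^n/n!$.*

*Proof.* Let $\bar m=\pi_\#m$. For $\psi\in C_c^\infty(M)$, differentiate the identity
$$\int\psi\circ\bar g_t\,d\bar m=\int\psi\circ\pi\,d(g_{t\#}m)$$
at $t=0$. This gives, in the sense of distributions,
$$\operatorname{div}(\bar m\,\bar v)=\pi_\#\big((\operatorname{div}v)\,m\big). \tag{5}$$
The right side has a smooth density whenever $\operatorname{div}v\in C_c^\infty(\Omega)$, because $\pi$ is a submersion.

We first show that $\bar m$ has a smooth density near some point. Choose $v_1,\dots,v_d\in\mathfrak g$ that are independent on an open set. Approximate their divergences in $L^2$ by mean-zero functions in $C_c^\infty(\Omega)$. By Lemma 4(b), the corresponding velocities converge to the $v_i$ in $L^1$, and almost everywhere along a subsequence. We may therefore assume that $\operatorname{div}v_i\in C_c^\infty(\Omega)$ and that the $v_i$ are independent at some $x\in\Omega$.

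Some $n$ of the $\bar v_i$ form a frame near $p=\pi(x)$. Let $\varrho$ be the density of $\bar m$ in a chart at $p$. Equation (5) for this frame gives $\nabla\varrho=\alpha+\varrho\beta$ near $p$, with $\alpha$ and $\beta$ smooth. Thus $\varrho\in H^r_{\rm loc}$ implies $\varrho\in H^{r+1}_{\rm loc}$. Starting from a sufficiently negative $r$, we find that $\varrho$ is smooth near $p$.

For any $v\in\mathfrak g$, the Taylor polynomial of order $k-1$ of $\operatorname{div}(\varrho\bar v)$ at $p$ is now a linear function of the Taylor polynomial of order $k$ of $\bar v$. This linear function is onto. Indeed, any smooth germ at $p$ is the germ of the density of $\pi_\#(fm)$ for some $f\in C_c^\infty(\Omega)$. We can make $f$ have mean zero by adding a bump supported away from $\pi^{-1}(p)$, and then apply Lemma 4(b) and (5). Hence
$$N_k\ge\binom{n+k-1}{n}\ge\frac{k^n}{n!}.\qquad∎$$

The next lemma compares this bound with the standard count of Taylor coefficients in a transitive Lie algebra (Guillemin and Sternberg, 1964).

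**Lemma 8.** *If the isotropy algebras of $M$ are solvable, then $\mathcal G$ preserves exactly one smooth line field $\ell$ on $M$.*

*Proof.* Fix $p\in M$ and a chart centered at $p$. By Lie's theorem, $\mathfrak h_p$ has a common eigenvector $w\in\mathbb C^n$. Suppose it has another, $w'$, independent of $w$.

Let $\bar v\in\bar{\mathfrak g}$ have all derivatives of order less than $j$ equal to zero at $p$, where $j\ge2$. Let $B=D^j\bar v(p)$, a symmetric $j$-linear map. Bracketing $\bar v$ successively with $u_1,\dots,u_{j-1}\in\bar{\mathfrak g}$ gives a field that vanishes at $p$ and has derivative $B(u_1(p),\dots,u_{j-1}(p),\cdot)$ there. The vectors $u_i(p)$ are arbitrary. So $B(z_1,\dots,z_{j-1},\cdot)$ lies in the complexification of $\mathfrak h_p$ for all complex $z_i$. By symmetry of $B$,
$$B(z_1,\dots,z_{j-2},w,w')\in\mathbb Cw\cap\mathbb Cw'=\{0\}.$$

Use complex linear coordinates whose first two axes are $w$ and $w'$. Then no monomial in the degree-$j$ term of $\bar v$ contains both of the first two variables. There are $O(k^{n-1})$ such monomials of degree at most $k$. Filtering $\bar{\mathfrak g}$ by order of vanishing gives $N_k=O(k^{n-1})$, which contradicts Lemma 7.

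The common eigenline is therefore unique. Its complex conjugate is also a common eigenline, so it is the complexification of a real line $\ell_p$. Uniqueness makes the field $\ell$ invariant under $\mathcal G$. It is smooth because it is transported by the smooth local parametrizations (3), formed on $M$ with $n$ curves.

Finally, let $\ell'$ be any invariant smooth line field. Differentiating along curves in $\mathcal G$ gives $[\bar v,\ell']\subset\ell'$ for all $v\in\mathfrak g$. So $\ell'_p$ is a common eigenline of $\mathfrak h_p$, and $\ell'=\ell$. ∎

**Lemma 9.** *In the setting of Lemma 8, the leaves of $\ell$ are the fibers of a smooth locally trivial fibration $M\to M'$ with fiber $\mathbb R$. The composite $\Omega\to M'$ is a quotient.*

*Proof.* The fields in $\bar{\mathfrak g}$ are complete, their flows preserve $\ell$, and their values fill each tangent space. By Molino's theorem, the leaf closures are the fibers of a smooth locally trivial fibration $M\to M'$. Let $F$ be a fiber. It is connected, and each leaf in $F$ is dense in $F$.

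We claim that $F$ is a line or is compact. If $\dim F=1$, then $F$ is a single leaf, hence a line or a circle. If $\dim F\ge2$, we use a compactness argument going back to Gottschalk (1944).

Since $M$ is contractible, $\ell$ is spanned by a complete nowhere-zero field, with flow $\varphi_t$. By Lemma 4(a), $\mathcal G$ preserves the orientation of $\ell$. A leaf in $F$ is not closed, so one of its two limit sets is nonempty. Reversing the flow if necessary, take it to be the forward one. This limit set is closed and is a union of leaves, so it equals $F$. By transitivity of $\mathcal G$, the forward limit set of every point of $F$ is $F$.

Let $U\subset F$ be nonempty and relatively open, with compact closure. Every point of $\overline U$ enters $U$ at some time at least $1$. By compactness, there is a fixed $\tau$ such that it does so at some time in $[1,\tau]$. Forward orbits starting in $U$ therefore remain in the compact set $\bigcup_{0\le t\le\tau}\varphi_t(\overline U)$. They are dense in $F$, so $F$ is compact. This proves the claim.

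Compact fibers are excluded by the argument of Borel and Serre (1950). Suppose $F$ is compact, of dimension $b\ge1$. The base $M'$ is simply connected because $M$ is contractible and $F$ is connected. Use cohomology with coefficients in $\mathbb Z/2$, and let $a$ be the largest degree with $H^a(M')\ne0$. In the Serre spectral sequence,
$$E_2^{a,b}=H^a(M')\otimes H^b(F)\ne0 .$$
Both degrees are maximal, so all differentials into and out of this term vanish. Hence $H^{a+b}(M)\ne0$, contradicting contractibility.

The fibers are therefore single leaves diffeomorphic to $\mathbb R$. The map $M\to M'$ is a homotopy equivalence, so $M'$ is contractible. Its fibers are permuted by $\mathcal G$ because $\ell$ is invariant. ∎

**Lemma 10.** *In the setting of Lemma 9, the isotropy algebras of $M'$ are solvable.*

*Proof.* There is nothing to prove if $n=1$. Otherwise use local coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ in which the fibration is $(x,y)\mapsto x$. Each $\bar v$ has the form $(a(x),c(x,y))$, where $a$ is the field induced on $M'$.

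We claim that at each point $p=(x,y)$, some field $\bar v^0\in\bar{\mathfrak g}$ satisfies
$$a(x)=0,\qquad Da(x)=0,\qquad c(p)\ne0. \tag{6}$$
The existence of such a field is invariant under $\mathcal G$. If it fails at one point, it therefore fails everywhere.

In that case, consider the spaces
$$E_p=\{(a(x),Da(x),c(p)):\bar v\in\bar{\mathfrak g}\}.$$
They have constant dimension by transitivity and are spanned by smooth sections, so they form a smooth vector bundle. Projection onto $(a,Da)$ is injective on each $E_p$, and so has a smooth local left inverse. Thus
$$c(x,y)=\Lambda(x,y)\big(a(x),Da(x)\big)$$
for a smooth family of linear forms $\Lambda$ that does not depend on $\bar v$. The Taylor polynomial of order $k$ of $\bar v$ is then determined by that of order $k+1$ of $a$. Since $a$ depends on $n-1$ variables, $N_k=O(k^{n-1})$. This contradicts Lemma 7 and proves the claim.

Now let $\bar v$ satisfy $a(x)=0$. By (6), subtracting a multiple of $\bar v^0$ makes $\bar v$ vanish at $p$ without changing $Da(x)$. The isotropy algebra of $M'$ at $x$ is therefore the image of $\mathfrak h_p$ acting on $T_pM/\ell_p$. A homomorphic image of a solvable algebra is solvable. ∎

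### A.4 Proof of Theorem 1

*Existence.* By Lemma 6, the quotient $M_d=\Omega$ has solvable isotropy algebras. Repeated use of Lemmas 8–10 gives a tower
$$\Omega=M_d\to M_{d-1}\to\dots\to M_1\to M_0=\{\text{point}\}$$
of $\mathcal G$-equivariant fibrations, each with fiber $\mathbb R$ and contractible base. A smooth fiber bundle over a contractible manifold is trivial, so $M_k\cong M_{k-1}\times\mathbb R$ over $M_{k-1}$. We obtain a diffeomorphism $s:\Omega\to\mathbb R^d$ in which $\Omega\to M_k$ is the projection onto the first $k$ coordinates.

Equivariance says that $s\circ g\circ s^{-1}$ is triangular for each $g\in\mathcal G$. Its diagonal derivatives never vanish. They are positive because $g$ is joined to the identity within $\mathcal G$. Uniqueness of the increasing triangular transport gives the formula for $T_{\mu,\nu}$.

If a diffeomorphism $g$ of $K$ is increasing triangular in $s$, the same uniqueness gives $g=T_{m,g_\#m}$. So $g\in\mathcal G$.

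*Uniqueness.* Let $s'$ be another such system of indices. Each $(s_1',\dots,s_k')$ is a quotient. Suppose it has the same fibers as $(s_1,\dots,s_k)$, which is true for $k=d$. Its last coordinate direction is then an invariant line field on $M_k$, which equals $\ell$ by Lemma 8. So the fibers also agree for $k-1$. By induction, $s'\circ s^{-1}$ is triangular.

*Converse.* The increasing triangular diffeomorphisms of $[0,1]^d$ form a group. Conditional distribution functions of smooth positive densities, and their inverses, are smooth in all variables and parameters. This gives a time-consistent model satisfying Assumption 1. Coordinatewise maps give Assumption 2.

For Assumption 3, compose $s$ with a KR map so that $s_\#m$ is uniform. This does not change the model. For a velocity $v$, let $w=s_*v$. The component $w_k$ depends only on $x_1,\dots,x_k$ and vanishes when $x_k\in\{0,1\}$. Each $\partial_kw_k$ thus integrates to zero in $x_k$, and these functions are mutually orthogonal. Hence
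$$\|w\|_{L^2}^2\le\sum_k\|\partial_kw_k\|_{L^2}^2=\|\operatorname{div}w\|_{L^2}^2=\|\operatorname{div}v\|_{L^2}^2 .$$
Since $D(s^{-1})$ is bounded, Assumption 3 follows. ∎

### A.5 Proof of Corollary 2

1. If $P\mathcal GP^{-1}=\mathcal G$, then $s\circ P$ is another system of indices for $\mathcal G$. By Theorem 1, $s\circ P\circ s^{-1}$ is triangular. The barycenter of $K$ is an interior point fixed by $P$. Differentiating there shows that $P$ is similar to a real triangular matrix, so all its eigenvalues are real. A cyclic permutation of three coordinates and a quarter turn of a plane both have non-real eigenvalues.

2. The $d!$ KR models qualify and are distinct. Let $\mathcal G$ be any model that qualifies, with indices $s$. The subspaces $\ker D(s_1,\dots,s_k)(p)$ are invariant under $Dg(p)$ whenever $g\in\mathcal G$ fixes $p$. These derivatives include all positive diagonal matrices, so the subspaces are coordinate subspaces. By continuity they do not depend on $p$. After one reordering of the outcomes, every $g\in\mathcal G$ is therefore triangular. It is increasing because it is joined to the identity. Uniqueness of the increasing triangular transport shows that $\mathcal G$ is the KR model for this ordering. ∎

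### A.6 Proof of Proposition 3

Work in the coordinates $x=s(y)$. Choose a nonzero $\chi\in C_c^\infty(\mathbb R^d)$ with $|\partial_d\chi|\le1/2$, and put
$$g_\theta(x)=x+\chi(x)\sin(\theta)\,e_d,\qquad g^{(j)}(x)=x+\chi(x)\sin(jx_1)\,e_d .$$
Since $d\ge2$, these are increasing triangular diffeomorphisms with Jacobians in $[1/2,3/2]$. They equal the identity outside a fixed compact set. They therefore extend to diffeomorphisms of $K$, and belong to $\mathcal G$ by Theorem 1.

The laws $\nu_j=g^{(j)}_\#m$ have densities uniformly bounded above and away from zero. By periodic averaging they converge weakly to
$$\nu=\frac1{2\pi}\int_0^{2\pi}g_{\theta\#}m\,d\theta\in\mathcal P .$$
However, $T_{m,\nu_j}=g^{(j)}$, and $\chi(x)\sin(jx_1)$ does not converge in probability. ∎
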